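\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\DeclareMathOperator{\En}{\mathbb{E}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\reg}{\mathrm{Reg}}
\newcommand{\fat}{\mathrm{fat}}
\newcommand{\dd}{\mathrm{d}}

\title{A Short Analysis of Gaussian Follow-the-Perturbed-Leader\\
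for Agnostic Smoothed Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In smoothed online learning, an adversary chooses the law of each covariate
adaptively, subject to a density bound $1/\sigma$ relative to a base measure.
Voitovych, Block, Rakhlin and Shetty recently proved that Gaussian
Follow-the-Perturbed-Leader, which knows neither the base measure nor $\sigma$,
has regret $O(d\log^2(2T/\sigma)\sqrt{T/\sigma})$ over $T$ rounds for classes of
VC dimension $d$ and arbitrary labels. We give a short, elementary proof of this
theorem, for the same algorithm and with the same logarithmic factors. We
generate the game from a pool of about $2T/\sigma$ independent points and
condition on the pool, which makes both the domain and the class finite. A
double-counting argument then carries estimates from past covariates to the
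current one. No cover, tangent sequence or norm comparison inequality is needed.
The only results quoted are the Sauer--Shelah lemma, Hoeffding's inequality and
Gaussian integration by parts. The argument also recovers their theorem for
real-valued classes.
\end{abstract}

\section{Introduction}

With independent data, learning a VC class requires no model of the data
distribution: minimizing the empirical risk is enough \citep{vc71}. Online
learning asks how much of this survives when the data can react to the learner.
In round $t$ the learner sees a covariate $X_t$, outputs $\hat Y_t$, and is then
shown a label $Y_t$. Its performance against a class $\cF$ is measured by the
regret
\[
\reg_T=\sum_{t=1}^T\ell(\hat Y_t,Y_t)-\inf_{f\in\cF}\sum_{t=1}^T\ell(f(X_t),Y_t).
\]
Against an unrestricted adversary little survives. Thresholds cannot be learned
\citep{littlestone88}, and an oracle for empirical risk minimization (ERM) does
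not yield efficient algorithms \citep{hk16}.

The smoothed model \citep{rst11,hrs24} restricts the adversary by requiring the
conditional law of each $X_t$ to have density at most $1/\sigma$ relative to a
fixed probability measure $\mu$. \citet{vbrs26} showed that in this model one ERM
call per round suffices, even if $\mu$ is unknown and the labels are arbitrary.
Their learner is Follow-the-Perturbed-Leader (FTPL) with Gaussian noise. It draws
a fresh $G^{(t)}\sim\mathcal N(0,I_{t-1})$ and predicts
$\hat Y_t=\hat f_t(X_t)$, where
\begin{equation}\label{eq:ftpl}
\hat f_t\in\argmin_{f\in\cF}\sum_{s<t}\bigl[\ell(f(X_s),Y_s)+G^{(t)}_sf(X_s)\bigr].
\end{equation}
At the center of their analysis is a short Gaussian calculation about the
covariates already seen. Most of the proof goes into two other tasks: replacing
$\cF$ by a finite cover, and transferring the calculation to the next covariate.

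\paragraph{Main results.}
We reprove their bound $\En\reg_T\lesssim d\log^2(2T/\sigma)\sqrt{T/\sigma}$ by an
argument in which the first task disappears and the second becomes a counting
exercise. The Gaussian calculation is theirs, and we rederive it in the simpler
form that our setting allows. Their extension to real-valued classes follows
along the same lines.

\paragraph{Technical overview.}
The proof has three steps.

\textsc{Step 1: Conditioning on a pool.}
A smooth adversary can be simulated by accepting or rejecting about
$n=\lceil T/\sigma\rceil$ independent proposals from $\mu$. If we conditioned on
the sequence of proposals, the class would become finite but smoothness would be
lost. We therefore draw the proposals without replacement from a pool of $2n$
points, and condition only on the pool. The class now has $N\le(2n+1)^d$ members,
with no approximation error. Smoothness survives in a simple form: at each step,
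each point is accepted with probability at most $1/n$. After this, $\mu$ and
$\sigma$ play no role.

\textsc{Step 2: Counting surprises.}
Suppose that before each round we name a set, from a small family, that contains
few past covariates. Such a set cannot have received much probability in earlier
steps. So the parts of the named sets that do receive probability are nearly
disjoint, and Cauchy--Schwarz shows that only about $\sqrt n$ of the sets are
hit. Applied to level sets, this shows that predictable mixtures $h_t$ with
Euclidean norm at most $B$ on the past satisfy
$\En\sum_t|h_t(X_t)|\lesssim B\sqrt n\log(2n)$, up to a complexity term.

\textsc{Step 3: A potential.}
The log-partition function of the perturbed scores bounds the regret by the sum
of two such mixtures. Gaussian integration by parts gives $B=1+\log N$ for both.

\paragraph{Conventions and notation.}
Logarithms are natural, and $a\lesssim b$ means $a\le Cb$ for a universal
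constant $C$. For a function $q$ on a finite set, $q(A)=\sum_{z\in A}q(z)$.
Conditional laws, their densities and the oracle are taken to be measurable.

\section{Preliminaries and Related Work}

\paragraph{Online learning and smoothness.}
Let $\cH_t$ be the history $(X_s,Y_s,\hat Y_s)_{s\le t}$, and let $p_t$ be the law
of $X_t$ given $\cH_{t-1}$. For $\sigma\in(0,1]$, the covariates are
\emph{$\sigma$-smooth} with respect to $\mu$ if almost surely $p_t\ll\mu$ and
$\dd p_t/\dd\mu\le1/\sigma$ for all $t$. The label $Y_t$ may depend in any way on
$\cH_{t-1}$ and $X_t$. As usual, the noise that the learner draws in round $t$ is
independent of $(\cH_{t-1},X_t,Y_t)$.

\paragraph{Complexity measures.}
The VC dimension of $\cF\subseteq\{\pm1\}^{\cX}$ is the largest size of a set on
which $\cF$ realizes all sign patterns. For $\cF\subseteq[-1,1]^{\cX}$, the
fat-shattering dimension $\fat_\eps(\cF)$ is the largest $m$ for which there are
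points $x_1,\dots,x_m$ and reals $r_1,\dots,r_m$ such that each $b\in\{\pm1\}^m$
has an $f\in\cF$ with $b_j(f(x_j)-r_j)\ge\eps$ for all $j$.

\paragraph{ERM oracle model.}
The oracle returns a minimizer in \eqref{eq:ftpl}. Ties may be broken by any rule
that depends on $\cH_{t-1}$ and $G^{(t)}$.

\paragraph{Related work.}
FTPL was popularized by \citet{kv05}, and \citet{alst14} analyzed it through
smoothed potentials. For smoothed data with sampling access to $\mu$,
oracle-efficient learners were given by \citet{bdgr22} and \citet{hhsy22}. For
unknown $\mu$, \citet{brs24} analyzed ERM with well-specified labels, and
\citet{blanchard25} obtained the optimal agnostic rate $\sqrt{dT/\sigma}$, up to
logarithms, without oracle efficiency. \citet{bh26} analyzed Gaussian FTPL for
independent covariates.

The closest work is \citet{vbrs26}. We take three ideas from it: the comparison
with Gaussian-perturbed exponential weights at learning rate one, the two
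integrations by parts in Lemma~\ref{lem:past}, and the use of Maurey's sampling
argument \citep{pisier81,althofer94} on level sets.

The two devices that we add also have precedents. Coupling a smooth process with
independent samples is due to \citet{hrs24}, and its rejection-sampling form
appears in \citet{bdgr22} and \citet{bp23}. Conditioning on a double sample and
permuting it goes back to \citet{vc71}; see \citet{wgs23} for permutation
arguments in online learning. We apply this device to the whole game. Bounds on
the number of surprises under smoothness appear in \citet{xie23}, \citet{brs24},
\citet{blanchard25} and \citet{cy26}, and Lemma~\ref{lem:count} is a statement of
the same kind. Our proof of it is the double counting behind the bound of
\citet{johnson62} and Corr\'adi's lemma on nearly disjoint sets.

\section{Main Results}

Both theorems below are due to \citet[Theorems~3.1 and~3.2]{vbrs26}. Our
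contribution is the proofs.

\begin{theorem}\label{thm:main}
Let $\cF\subseteq\{\pm1\}^{\cX}$ have VC dimension $d\ge1$, let the labels lie in
$\{\pm1\}$, and let $\ell(\hat y,y)=-\hat yy$. If the covariates are
$\sigma$-smooth with respect to some $\mu$, then for all $T\ge1$ the learner
\eqref{eq:ftpl} has
\[
\En\reg_T\lesssim d\log^2(2T/\sigma)\sqrt{\frac T\sigma}.
\]
\end{theorem}

For real-valued classes, the \emph{averaged learner} solves \eqref{eq:ftpl} with
$t$ independent noise vectors in round $t$, and predicts the mean of the $t$
resulting values at $X_t$.

\begin{theorem}\label{thm:real}
Let $\cF\subseteq[-1,1]^{\cX}$, and let $\ell(\cdot,y)$ be convex and
$1$-Lipschitz for each $y$. If the covariates are $\sigma$-smooth with respect to
some $\mu$, then for all $T\ge1$ the averaged learner has
\[
\En\reg_T\lesssim\inf_{0<\eps\le1/16}
\bigl(1+\fat_{c\eps}(\cF)+\eps\sqrt T\bigr)\sqrt{\frac T\sigma}\,
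\log^3\frac{2T}{\sigma\eps},
\]
with a universal constant $c>0$.
\end{theorem}

Theorem~\ref{thm:main} is proved in Section~\ref{sec:analysis}, with three short
calculations placed in Appendix~\ref{app:binary}. Theorem~\ref{thm:real} is proved
in Appendix~\ref{app:real}.

\section{Analysis Techniques}\label{sec:analysis}

The three subsections follow the three steps of the overview.

\subsection{Reduction to a finite pool}\label{sec:pool}

Put $n=\lceil T/\sigma\rceil$ and draw $2n$ independent points from $\mu$. We treat
this \emph{pool} as a set $\cZ$ of exactly $2n$ elements, telling repeated values
apart by their indices. Form a stream of \emph{proposals}. The first $n$ are drawn
from $\cZ$ uniformly without replacement, and the later ones are fresh draws from
$\mu$.

We now simulate the game. \emph{Step} $i$ examines the $i$th proposal $z$. If
$t-1<T$ rounds have been played so far, then $z$ is accepted with probability
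$\sigma\frac{\dd p_t}{\dd\mu}(z)$. Upon acceptance, round $t$ is played with
$X_t=z$: the label is drawn from its conditional law given $(\cH_{t-1},X_t)$, and
then the learner draws its noise and predicts. After round $T$ all proposals are
rejected. Let $\tau$ be the number of rounds played during the first $n$ steps, so
that $X_1,\dots,X_\tau\in\cZ$.

\begin{lemma}\label{lem:pool}
The simulated history has the same law as the original one, and
\begin{equation}\label{eq:truncate}
\En\reg_T\le\En\reg_\tau+2\sqrt n.
\end{equation}
For $i\le n$ and $z\in\cZ$, let $q_i(z)$ be the probability that $z$ is proposed and
accepted at step $i$, given the pool and the first $i-1$ steps. Then $q_i(z)\le1/n$.
\end{lemma}

\begin{proof}
When we do not condition on the pool, the proposals are independent with law
$\mu$. The simulation is then ordinary rejection sampling: until the game ends,
each step accepts with conditional probability $\sigma$, and the accepted point
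has conditional law $p_t$. This gives the first claim. It also shows that $\tau$
is distributed as $\min\{T,V\}$ with $V\sim\mathrm{Bin}(n,\sigma)$. Since
$T\le n\sigma$, we get $\En(T-\tau)\le\En|n\sigma-V|\le\sqrt n$. Each round adds at
most $2$ to the regret, so \eqref{eq:truncate} follows. Finally, given the pool
and the earlier steps, the $i$th proposal is uniform on $2n-i+1\ge n$ points.
\end{proof}

\emph{From now on the pool is fixed, and expectations are conditional on it.} We
will bound $\En\reg_\tau$ uniformly over pools.

\subsection{Surprise lemma}

Call a sequence indexed by $t\le\tau+1$ \emph{predictable} if its $t$th term is
determined by the pool and the first $t-1$ rounds. The next lemma says that a
predictable set which has rarely been visited is rarely hit.

\begin{lemma}\label{lem:count}
Let $\cA$ be a fixed family of subsets of $\cZ$. Let $A_t\in\cA$ be predictable,
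and suppose that $A_t$ always contains at most $k$ of $X_1,\dots,X_{t-1}$. Then
\[
\En\sum_{t\le\tau}\ind\{X_t\in A_t\}\le\sqrt{8n\,(k+1+\log|\cA|)}.
\]
\end{lemma}

\begin{proof}
For $i\le n$, let $D_i$ be the set in force at step $i$; that is, $D_i=A_t$ if
$t-1$ rounds precede that step. Put $Q_i=q_1+\dots+q_i$, and let $\nu_i(A)$ count
the points of $A$ accepted in steps $1,\dots,i$.

For a fixed set $A$, the conditional mean of $e^{-(\nu_i(A)-\nu_{i-1}(A))}$ given
the earlier steps is $1-(1-1/e)q_i(A)\le e^{-q_i(A)/2}$. Hence
$\En e^{Q_i(A)/2-\nu_i(A)}\le1$. Since $\nu_i(D_i)\le k+1$, Jensen's inequality
gives
\begin{equation}\label{eq:mass}
\tfrac12\En Q_i(D_i)-(k+1)\le\log\En\sum_{A\in\cA}e^{Q_i(A)/2-\nu_i(A)}\le\log|\cA|.
\end{equation}

The quantity to be bounded is $\En\sum_{i\le n}q_i(D_i)=\En\sum_{z\in\cZ}W(z)$, where
$W(z)=\sum_{i\le n}q_i(z)\ind\{z\in D_i\}$. Expanding the square and using
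$q_i\le1/n$,
\[
W(z)^2\le2\sum_{i\le n}q_i(z)\ind\{z\in D_i\}\sum_{j\le i}q_j(z)
\le\frac2n\sum_{i\le n}\ind\{z\in D_i\}\,Q_i(z).
\]
By Cauchy--Schwarz over the $2n$ points of the pool, and then \eqref{eq:mass},
\[
\Bigl(\En\sum_zW(z)\Bigr)^2\le2n\En\sum_zW(z)^2\le4\sum_{i\le n}\En Q_i(D_i)
\le8n\,(k+1+\log|\cA|).\qedhere
\]
\end{proof}

A function of norm at most $B$ on the past reaches level $\lambda$ at no more than
$B^2/\lambda^2$ past covariates. If the function is a mixture, sampling from the
mixture shows that its level sets can be taken from a small family. Integrating
Lemma~\ref{lem:count} over $\lambda$ then gives the following
(Appendix~\ref{app:surprise}).

\begin{lemma}\label{lem:surprise}
Let $\cK$ be a fixed finite class of functions $\cZ\to[-1,1]$. Let
$h_t\in\conv(\cK)$ be predictable, and suppose that $\sum_{s<t}h_t(X_s)^2\le B^2$
always holds, for a constant $B\ge0$. Then
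\[
\En\sum_{t\le\tau}|h_t(X_t)|\lesssim
\Bigl(B+\sqrt{\log(2|\cK|)\log(2n)}\Bigr)\sqrt n\,\log(2n).
\]
\end{lemma}

\subsection{Regret through the log-partition potential}\label{sec:potential}

Let $\cG$ be the set of restrictions of $\cF$ to $\cZ$, and put $N=|\cG|$. Let
$G_1,G_2,\dots$ be independent standard Gaussians, and let $\En_G$ average over
them with the history held fixed. Under $\En_G$, the symbol $\hat f_t$ denotes the
output of \eqref{eq:ftpl} for the noise $(G_1,\dots,G_{t-1})$. For $t\le\tau+1$ and
$g\in\cG$, define
\[
S_t(g)=\sum_{s<t}(Y_s-G_s)g(X_s),\quad
\Phi_t=\log\sum_{g\in\cG}e^{S_t(g)},\quad
w_t(g)=e^{S_t(g)-\Phi_t},\quad
\tilde f_t=\sum_{g\in\cG}w_t(g)\,g.
\]
On the pool, $\hat f_t$ is an exact maximizer of $S_t$ over $\cG$, and $\tilde f_t$
is the corresponding soft maximizer. We track the mean difference between the two,
and the mean variance of the weights:
\[
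u_t(z)=\En_G\bigl[\hat f_t(z)-\tilde f_t(z)\bigr],\qquad
v_t(z)=\En_G\var_{g\sim w_t}\bigl(g(z)\bigr).
\]
These two functions bound the regret, and both are small on the past. The next two
lemmas say this precisely. They hold for every history, and are proved in
Appendices~\ref{app:regret} and~\ref{app:past}.

\begin{lemma}\label{lem:regret}
With a universal constant $\kappa$,
\[
\sum_{t\le\tau}\En_G\ell(\hat f_t(X_t),Y_t)-\min_{f\in\cF}\sum_{t\le\tau}\ell(f(X_t),Y_t)
\le\log N+\sum_{t\le\tau}\bigl(|u_t(X_t)|+\kappa\,v_t(X_t)\bigr).
\]
\end{lemma}

\begin{lemma}\label{lem:past}
The vectors $(u_t(X_s))_{s<t}$ and $(v_t(X_s))_{s<t}$ have Euclidean norm at most
$1+\log N$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The event $\{t\le\tau\}$ and the pair $(X_t,Y_t)$ are decided before $G^{(t)}$ is
drawn. Hence the left side in Lemma~\ref{lem:regret} has expectation
$\En\reg_\tau$. The functions $u_t$ and $v_t$ are predictable. Since a variance is
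half the mean squared difference of two independent copies,
\begin{equation}\label{eq:hulls}
\tfrac12u_t\in\conv\bigl\{\tfrac12(g-g'):g,g'\in\cG\bigr\},\qquad
\tfrac12v_t\in\conv\bigl\{\tfrac14(g-g')^2:g,g'\in\cG\bigr\}.
\end{equation}
By Lemma~\ref{lem:past}, we may apply Lemma~\ref{lem:surprise} to each, with
$|\cK|\le N^2$ and $B=1+\log N$. As $N\le(2n+1)^d$ by Fact~\ref{fact:sauer},
\[
\En\reg_\tau\lesssim\Bigl(1+\log N+\sqrt{\log(2N^2)\log(2n)}\Bigr)\sqrt n\,\log(2n)
\lesssim d\sqrt n\,\log^2(2n).
\]
Now average over the pool, apply \eqref{eq:truncate}, and use $n\le2T/\sigma$.
\end{proof}

\section{Conclusion and Discussion}

Conditioning on a pool shortens the analysis of \citet{vbrs26} in two places.

First, their soft maximum ranges over a cover of $\cF$, while the learner's maximum
ranges over $\cF$ itself. Reconciling the two takes a covering bound under $\mu$, a
relative deviation inequality for the disagreement class, and a bound on a
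localized Gaussian supremum. Here both maxima range over the same $N$ vectors, so
they differ by at most $\log N$.

Second, their surprise lemma passes through a tangent sequence. It combines the
change of measure of \citet{xie23} with the Wills-functional norm comparison of
\citet{brs24}, extended to convex hulls. Here Lemma~\ref{lem:count} does the work of
both results.

The proof also explains the rate: $\sqrt{T/\sigma}$ is the square root of the number
of proposals. It does not narrow the $\sqrt d$ gap to the optimal regret.

\section*{Statement on the use of AI}

This note, including its proofs, was written by an AI system.

\appendix

\section{Additional preliminaries}

These are all the results that we quote. The last is needed only for
Theorem~\ref{thm:real}.

\begin{fact}[\citealp{sauer72,shelah72}]\label{fact:sauer}
A class of VC dimension $d$ has at most $(m+1)^d$ restrictions to any $m$ points.
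\end{fact}

\begin{fact}[\citealp{hoeffding63}]\label{fact:hoeffding}
The average of $K$ independent $[-1,1]$-valued random variables differs from its
mean by more than $\delta$ with probability at most $2e^{-K\delta^2/2}$.
\end{fact}

\begin{fact}[\citealp{stein81}]\label{fact:stein}
If $G$ is a standard Gaussian vector and $\Psi$ is Lipschitz, then
$\En\partial_s\Psi(G)=\En[G_s\Psi(G)]$, where $\partial_s=\partial/\partial G_s$.
\end{fact}

\begin{fact}[\citealp{abch97}]\label{fact:cover}
There is a universal $c>0$ with the following property. For any
$\cF\subseteq[-1,1]^{\cX}$, any $m$ points and any $\eps\in(0,1]$, there is a set
$\cG\subseteq[-1,1]^m$ with $\log|\cG|\lesssim(1+\fat_{c\eps}(\cF))\log^2(2m/\eps)$
such that every $f\in\cF$ is within $\eps$ of some $g\in\cG$ at all $m$ points.
\end{fact}

\section{Proofs for the binary case}\label{app:binary}

\subsection{From sets to mixtures}\label{app:surprise}

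\begin{proof}[Proof of Lemma~\ref{lem:surprise}]
Fix $\lambda\in(0,1]$ and put $K=\lceil18\lambda^{-2}\log(5n)\rceil$. Average $K$
independent members of $\cK$ drawn from a mixture that represents $h_t$. By
Fact~\ref{fact:hoeffding} and a union bound over the pool, the average is within
$\lambda/3$ of $h_t$ on all of $\cZ$ with probability at least $1/5$. So some
$K$-term average has this property. Let $\bar h_t$ be the first one in a fixed
order. The set $A_t=\{|\bar h_t|\ge2\lambda/3\}$ is predictable, belongs to a fixed
family of at most $|\cK|^K$ sets, and satisfies
\[
\{|h_t|\ge\lambda\}\subseteq A_t\subseteq\{|h_t|\ge\lambda/3\}.
\]
It therefore contains at most $9B^2/\lambda^2$ past covariates, and
Lemma~\ref{lem:count} gives
\[
\En\sum_{t\le\tau}\ind\{|h_t(X_t)|\ge\lambda\}
\lesssim\frac{\sqrt n}{\lambda}\Bigl(B+\sqrt{\log(2|\cK|)\log(2n)}\Bigr).
\]
To finish, use $|h_t|\le\frac1n+\int_{1/n}^1\ind\{|h_t|\ge\lambda\}\,\dd\lambda$ and
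$\tau\le n$.
\end{proof}

\subsection{The potential argument}\label{app:regret}

This is the usual second-order analysis of exponential weights \citep{cms07},
applied to perturbed scores as in \citet[Proposition~4.6]{vbrs26}.

\begin{proof}[Proof of Lemma~\ref{lem:regret}]
Let $U\in[-1,1]$ be a random variable with mean $m$, and let $|\theta|\le a$. The
inequalities $\log y\le y-1$ and $e^r\le1+r+r^2e^{|r|}$ give
\begin{equation}\label{eq:mgf}
\log\En e^{\theta(U-m)}\le a^2e^{2a}\var(U).
\end{equation}
Take $U=g(X_t)$ with $g\sim w_t$, and take $\theta=Y_t-G_t$ and $a=1+|G_t|$. Then
\[
\Phi_{t+1}-\Phi_t=\log\sum_{g}w_t(g)e^{\theta g(X_t)}
\le(Y_t-G_t)\tilde f_t(X_t)+a^2e^{2a}\var_{g\sim w_t}(g(X_t)).
\]
The variable $G_t$ is centered and independent of $w_t$. So, with
$\kappa=\En_G[a^2e^{2a}]<\infty$,
\[
\En_G\ell(\hat f_t(X_t),Y_t)\le|u_t(X_t)|-Y_t\En_G\tilde f_t(X_t)
\le|u_t(X_t)|+\kappa\,v_t(X_t)+\En_G\Phi_t-\En_G\Phi_{t+1}.
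\]
Sum over $t\le\tau$. The claim follows because $\Phi_1=\log N$ and, for every
$g\in\cG$, $\En_G\Phi_{\tau+1}\ge\En_GS_{\tau+1}(g)=-\sum_{t\le\tau}\ell(g(X_t),Y_t)$.
\end{proof}

\subsection{Estimates on the past}\label{app:past}

The two integrations by parts below are those of
\citet[Lemmas~4.4 and~4.7]{vbrs26}.

\begin{proof}[Proof of Lemma~\ref{lem:past}]
Let $R=\Phi_t-\max_{g}S_t(g)$, so that $0\le R\le\log N$. As a function of $G$, the
maximum is piecewise affine, and the score of any maximizer touches it from below.
Hence $\partial_s\max_gS_t(g)=-\hat f_t(X_s)$ almost everywhere. Also
$\partial_s\Phi_t=-\tilde f_t(X_s)$ and
$\partial_sw_t(g)=w_t(g)(\tilde f_t(X_s)-g(X_s))$. Therefore, for $s<t$,
\begin{equation}\label{eq:derivatives}
\partial_sR=\hat f_t(X_s)-\tilde f_t(X_s),\qquad
\partial_s\tilde f_t(X_s)=-\var_{g\sim w_t}(g(X_s)).
\end{equation}
Both $R$ and $\tilde f_t(X_s)$ are Lipschitz in $G$, so Fact~\ref{fact:stein} gives
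\begin{equation}\label{eq:stein}
u_t(X_s)=\En_G[G_sR],\qquad v_t(X_s)=-\En_G[G_s\tilde f_t(X_s)].
\end{equation}
Let $\alpha\in\mathbb R^{t-1}$ be a unit vector. Each
$\xi_g=-\sum_s\alpha_sG_sg(X_s)$ is a centered Gaussian of variance at most one.
Thus
\begin{align*}
\sum_s\alpha_s\En_G[G_sR]&\le\log N\cdot\En_G\Bigl|\sum_s\alpha_sG_s\Bigr|\le\log N,\\
-\sum_s\alpha_s\En_G[G_s\tilde f_t(X_s)]&\le\En_G\max_g\xi_g
\le\log\sum_g\En_Ge^{\xi_g}\le\log N+\tfrac12.
\end{align*}
Taking the supremum over $\alpha$ proves both bounds.
\end{proof}

\section{Proofs for the real-valued loss case}\label{app:real}

Lemmas~\ref{lem:pool}--\ref{lem:surprise} hold unchanged, since a round still adds
at most $2$ to the regret. It remains to adapt Section~\ref{sec:potential}.
Following \citet{vbrs26}, we score each cell of a cover by its best member. Our
cover is accurate at every point of the pool, so their clipping step is not needed.

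\begin{proof}[Proof of Theorem~\ref{thm:real}]
Fix the pool and an $\eps\in(0,1/16]$ for which
$L=(1+\fat_{c\eps}(\cF))\log^2(4n/\eps)$ is finite. Let $\cG$ be the cover on $\cZ$
given by Fact~\ref{fact:cover}. Assign to each $f\in\cF$ a \emph{center} in $\cG$
that is within $\eps$ of it on $\cZ$, and discard unused centers. Then $N=|\cG|$
satisfies $\log N\lesssim L$. Redefine
\[
S_t(g)=\sup_{f\text{ with center }g}\;
-\sum_{s<t}\bigl[\ell(f(X_s),Y_s)+G_sf(X_s)\bigr],
\]
and define $\Phi_t,w_t,\tilde f_t,v_t$ and $R$ from $S_t$ as before. Let $\hat g_t$
be the center of $\hat f_t$, and put $u_t=\En_G[\hat g_t-\tilde f_t]$. Then
\eqref{eq:hulls} and $0\le R\le\log N$ still hold.

\emph{Estimates on the past.}
The function $S_t(g)+\sum_{s<t}G_sg(X_s)$ is a supremum of functions that are
$\eps$-Lipschitz in each $G_s$. Hence $|\partial_sS_t(g)+g(X_s)|\le\eps$ almost
everywhere. The convex function $\max_gS_t(g)$ is the supremum of the perturbed
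score over all of $\cF$, so its partial derivative is again $-\hat f_t(X_s)$ almost
everywhere. By the chain rule,
\[
\partial_s\Phi_t=\sum_gw_t(g)\,\partial_sS_t(g),\qquad
\partial_s\tilde f_t(X_s)=\cov_{g\sim w_t}\bigl(g(X_s),\partial_sS_t(g)\bigr).
\]
So the identities \eqref{eq:derivatives}, with $\hat g_t$ in place of $\hat f_t$,
hold up to an error of $2\eps$, and so do the identities \eqref{eq:stein}. The
bounds on the right sides of \eqref{eq:stein} are unchanged. Thus
Lemma~\ref{lem:past} holds with the bound $B=1+\log N+2\eps\sqrt T$.

\emph{The potential argument.}
Put $m=\tilde f_t(X_t)$, and let $\ell'\in[-1,1]$ be a subgradient of
$\ell(\cdot,Y_t)$ at $m$. Take $\theta=-\ell'-G_t$ and $a=1+|G_t|$. For $f$ with
center $g$, convexity gives
\[
-\ell(f(X_t),Y_t)-G_tf(X_t)\le-\ell(m,Y_t)-G_tm+\theta\,(g(X_t)-m)+a\eps.
\]
The right side therefore bounds $S_{t+1}(g)-S_t(g)$, and \eqref{eq:mgf} yields
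\[
\Phi_{t+1}-\Phi_t\le-\ell(m,Y_t)-G_tm+a\eps+a^2e^{2a}\var_{g\sim w_t}(g(X_t)).
\]
Now apply $\En_G$. We have $\En_G[G_tm]=0$ and $\En_Ga\le2$. Also
$\En_G\ell(m,Y_t)\ge\ell(\En_Gm,Y_t)$, and $\En_Gm$ is within $|u_t(X_t)|+\eps$ of
$\En_G\hat f_t(X_t)$. Hence
\[
\ell\bigl(\En_G\hat f_t(X_t),Y_t\bigr)
\le|u_t(X_t)|+\kappa\,v_t(X_t)+3\eps+\En_G\Phi_t-\En_G\Phi_{t+1}.
\]

\emph{Conclusion.}
Given everything drawn before the noise of round $t$, the averaged prediction
$\hat Y_t$ has mean $\En_G\hat f_t(X_t)$ and variance at most $1/t$. Its expected
loss therefore exceeds the left side above by at most $t^{-1/2}$. Sum over
$t\le\tau$, using $\Phi_1=\log N$ and
$\En_G\Phi_{\tau+1}\ge-\sum_{t\le\tau}\ell(f(X_t),Y_t)$ for every $f\in\cF$. Applying
Lemma~\ref{lem:surprise} to $u_t/2$ and $v_t/2$ gives
\[
\En\reg_\tau\lesssim\sqrt T+\eps T+\log N+\bigl(L+\eps\sqrt T\bigr)\sqrt n\,\log(2n)
\lesssim\bigl(L+\eps\sqrt T\bigr)\sqrt n\,\log(2n).
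\]
Average over the pool, apply \eqref{eq:truncate}, and use $n\le2T/\sigma$. The
learner does not depend on $\eps$, so we may take the infimum over $\eps$.
\end{proof}

\end{document}
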